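# Safe Reinforcement Learning in Constrained MDPs: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Wachi and Sui (2020) state that their algorithm SNO-MDP stays safe and is $\epsilon_V^*$-optimal at all but $t^*$ time steps. We show that this theorem is false as printed, and we give a short, self-contained proof of a corrected version. After a repair of the algorithm, the conclusion holds with the printed $t^*$ and $\epsilon_V^*$ whenever the accuracy parameter $\epsilon_g$ is small enough. For arbitrary $\epsilon_g$, it holds with corrected confidence parameters, up to absolute constants and an additive horizon term. Two counterexamples show that the original algorithm can fail for every small $\epsilon_g$, and that no algorithm meets the printed bound for all $\epsilon_g$.

## 1. Introduction

A rover on unmapped terrain has two things to learn: where it can drive, and where driving is worthwhile. The measurements that settle the first question are taken near the edge of the known safe region. They may say little about the second.

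The SNO-MDP algorithm of Wachi and Sui (2020), henceforth WS, treats the two questions in turn. It certifies a safe region with a Gaussian process (GP) and then plans inside that region with optimistic rewards. Their main result, Theorem 2, bounds the number of time steps at which the policy is not near-optimal.

That theorem cannot be proved at full strength, because it is false. This paper identifies what fails and proves what can be kept.

**Related work.** The safety analysis of WS is taken from Turchetta et al. (2016). Prajapat et al. (2024) bound the number of safety samples by counting wide confidence intervals, using the information-gain inequality of Srinivas et al. (2010). We use their argument. Safe sets that grow by several steps per update appear in Wachi et al. (2021).

The closest near-optimality result is due to Murali et al. (2026). They use a Nadaraya–Watson estimator and explore until every certified state has a narrow interval. Their step count multiplies the number of samples by the length of a trip, a factor absent from the reward error claimed by WS.

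Our other tools also have precedents. Ceasing to learn at well-known states goes back to R-max (Brafman and Tennenholtz, 2002); see also Kolter and Ng (2009) and, for GPs, Grande et al. (2014). Infrequent replanning and the mixture argument for confidence intervals follow Abbasi-Yadkori et al. (2011), and our radius is of the type studied by Flynn and Reeb (2024). The conflict between growing radii and mistake bounds, which drives our first counterexample, is discussed by Dann et al. (2017) and He et al. (2021).

**Our contributions.** We disprove the printed theorem and prove a corrected one. The proof needs a confidence interval, one counting lemma that serves both stages, and one unrolling of the Bellman equation. It uses neither the exploration theorem of Turchetta et al. nor the auxiliary rewards, escape events and induced inequality of WS. We make no claim about their early-stopping variants.

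## 2. Problem Statement

Let $\mathcal M=\langle\mathcal S,\mathcal A,f,r,g,\gamma\rangle$ be a finite MDP with known deterministic transitions $f$ and discount $\gamma\in(0,1)$. The reward $r:\mathcal S\to(0,R_{\max}]$ and the safety function $g:\mathcal S\to\mathbb R$ are unknown. A state $s$ is *safe* if $g(s)\ge h$. At each time $t\ge1$, the agent arrives at a state $s_t$ and observes $r(s_t)$ and $g(s_t)$ with noise.

The value of a path $x_0,x_1,\dots$ is $\sum_{i\ge0}\gamma^ir(x_{i+1})$. We write $V^\pi(s)$ for the value of following $\pi$ from $s$, and put $V_{\max}=R_{\max}/(1-\gamma)$. WS also use a convention that counts the reward at $x_0$. This multiplies each difference of values by $\gamma$, and all our results hold under both conventions.

**Difficulties.** Optimism bounds the loss of a policy by the reward uncertainty along its path. Lemma 6 of WS asserts that this uncertainty is small at every state once safety has been explored. However, information gain controls it only on average over the visited states, and an unvisited state may keep its prior variance. A proof must therefore account for learning during the second stage.

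**Assumptions.**

- The function $g$ is $L$-Lipschitz for a metric $d$.
- The RKHS norms satisfy $\|r\|_{k^r}^2\le B^r$ and $\|g\|_{k^g}^2\le B^g$, for nonzero kernels with $k(s,s)\le1$.
- Given the past, the noises are $\sigma_r$- and $\sigma_g$-sub-Gaussian.
- The agent starts in a known set $S_0$ of safe states. Any two states of $S_0$, equal or not, are joined by a path of positive length in $S_0$.

WS leave the kernel normalization and the connectivity of $S_0$ implicit. These come from the results they invoke (Chowdhury and Gopalan, 2017; Turchetta et al., 2016).

Let $q$ stand for $r$ or $g$, and drop the corresponding index. Since $\mathcal S$ is finite, we can write $k(s,s')=\phi(s)^\top\phi(s')$ and $q(s)=\theta^\top\phi(s)$ in $\mathbb R^{|\mathcal S|}$, with $\|\theta\|^2\le B$. After observations $y_1,\dots,y_j$ at $x_1,\dots,x_j$, put

$$A_j=I+\sigma^{-2}\sum_{i\le j}\phi(x_i)\phi(x_i)^\top .$$

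The GP posterior mean and variance are

$$\mu_j(s)=\sigma^{-2}\phi(s)^\top A_j^{-1}\sum_{i\le j}y_i\phi(x_i),\qquad v_j(s)=\phi(s)^\top A_j^{-1}\phi(s).$$

Deleting observations can only increase the variance. The information gain $\Gamma_j$ is the maximum of $\frac12\log\det A_j$ over all sequences $x_1,\dots,x_j$. We set $C=8/\log(1+\sigma^{-2})$.

## 3. Background

**Safe space.** For $\psi:\mathcal S\to\mathbb R$ and $X\subseteq\mathcal S$, let

$$\mathrm{Safe}_\psi(X)=X\cup\{s:\ \psi(x)-L\,d(x,s)\ge h\text{ for some }x\in X\}.$$

Let $E_\psi(X)$ consist of $X$ and every successor of a state of $X$ that has a path back to $X$ lying entirely in $\mathrm{Safe}_\psi(X)$. This operator is monotone in $X$ and in $\psi$. Iterating it from $S_0$ therefore gives the smallest fixed point containing $S_0$. We denote this set by $\mathcal X(\psi)$. It is monotone in $\psi$.

The safely learnable set of Turchetta et al. and WS is $\bar R_\epsilon(S_0)=\mathcal X(g-\epsilon)$. We write $n=|\bar R_0(S_0)|$.

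**Confidence interval.** WS use the interval $\mu_{t-1}\pm\sqrt{\beta_tv_{t-1}}$ for $g$, where

$$\beta_t=B^g+\sigma_g\sqrt{2\bigl(\Gamma^g_{t-1}+1+\log(1/\Delta^g)\bigr)}$$

and $\Delta^g\in(0,1)$ is a failure probability. They use the analogous parameter $\alpha_t$ for $r$.

These intervals can be too narrow. Take $k\equiv1$, $g=0$, $B^g=\sigma$ and noise $\pm\sigma$. As $\sigma\to0$, we have $\mu_1^2/v_1=1/(1+\sigma^2)\to1$, whereas $\beta_2\to0$. We use instead

$$b_j=B+2\Gamma_j+2\log(1/\Delta).$$

**Lemma 1.** *Suppose that the decision to use each observation is made before its value is seen. With probability at least $1-\Delta$, we have $|q(s)-\mu_j(s)|\le\sqrt{b_jv_j(s)}$ for all $j$ and $s$.*

The next lemma limits how often an interval can be wide. For an integer $T\ge1$ and $\epsilon>0$, define

$$N=\frac{b_T}{\epsilon^2}\,\min\bigl\{C\Gamma_T,\ 16|\mathcal S|(1+\sigma^2)\bigr\}.\tag{1}$$

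**Lemma 2.** *Let $x_1,\dots,x_m$ be any states, with $m\le T$.*

*(i) If numbers $w_i$ satisfy $\epsilon<w_i\le2\sqrt{b_Tv_{i-1}(x_i)}$ for all $i$, then $m<N$ and $\sum_i(w_i-\epsilon)\le\epsilon N/4$.*

*(ii) For $i\le j\le m$ and all $s$, we have $v_i(s)\le v_j(s)\det A_j/\det A_i$.*

Both lemmas are proved in Appendix A.

**Optimal solution.** Let $V^*(s)$ be the largest value of a path from $s$ whose later states lie in $\bar R_{\epsilon_g}(S_0)$, or $-\infty$ if there is none. Let $D$ be the diameter of $\mathcal M$; we use only that $1\le D<\infty$. WS define $t^*$ as the least positive integer satisfying the inequality below, and $\Sigma$ by the formula beside it:

$$\frac{t^*}{\beta_{t^*}\Gamma^g_{t^*}}\ge\frac{C_g\,nD}{\epsilon_g^2},\qquad \Sigma=\frac12\sqrt{\frac{C_r\alpha_{t^*}\Gamma^r_{t^*}}{t^*}}.\tag{2}$$

Let $\pi_t$ be the policy in use at time $t$. We call $t$ a *$c$-mistake* if

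$$V^{\pi_t}(s_t)<V^*(s_t)-V_{\max}\bigl(\Delta^g+c\,\Sigma/R_{\max}\bigr).$$

For $c=1$, the tolerance is their $\epsilon_V^*$.

**Printed claim (WS, Theorem 2).** *For any $\epsilon_g>0$, SNO-MDP visits only safe states with probability at least $1-\Delta^g$, and with high probability it makes at most $t^*$ 1-mistakes.*

## 4. Algorithm

The repaired algorithm keeps the two steps of SNO-MDP and takes an additional input $\epsilon_r>0$. It makes four changes.

1. It uses $b^r,b^g$ in place of $\alpha,\beta$.
2. It iterates the safe-set update to a fixed point.
3. It discards reward observations at states whose interval is already narrow.
4. It caps optimistic rewards at $R_{\max}$ and replans only when some interval has shrunk by a fixed factor.

### 4.1 Exploration of Safety (Step 1)

Every safety observation is used. Let $[l(s),u(s)]$ be the intersection of all intervals obtained so far for $g(s)$, further intersected with $[h,\infty)$ when $s\in S_0$. The agent repeats the following.

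1. Set $\mathcal X=\mathcal X(l)$. Call $x\in\mathcal X$ an *expander* if $u(x)-L\,d(x,s)\ge h$ for some $s\notin\mathrm{Safe}_l(\mathcal X)$.
2. If no expander has $u-l>\epsilon_g$, stop and call the current time $t_0$.
3. Otherwise, travel to the expander with the largest $u-l$, along a shortest path of positive length in $\mathcal X$. We call this a *trip*.

WS apply $E_l$ only once per trip, so their test can stop the search while the set is still growing. For example, on a long two-way path with $k^g\equiv1$, all widths fall below $\epsilon_g$ within a number of trips independent of the path's length.

### 4.2 Exploration and Exploitation of Reward (Step 2)

If $j$ reward observations have been kept by time $t$, set

$$U_t=\min\Bigl\{R_{\max},\ \mu^r_j+\sqrt{b^r_jv^r_j}\Bigr\},\qquad W_t=2\sqrt{b^r_jv^r_j}.$$

In both steps, the reward observation at $s_{t+1}$ is kept exactly when $W_t(s_{t+1})>\epsilon_r$.

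From time $t_0$ on, $\mathcal X$ is fixed. To *plan* at time $t$, the agent stores $(\bar U,\bar W)=(U_t,W_t)$ and adopts a greedy policy for

$$J(s)=\max_{a:\ s'=f(s,a)\in\mathcal X}\bigl[\bar U(s')+\gamma J(s')\bigr].\tag{3}$$

It plans at time $t_0$. At each later time $t$, it replans before moving if $\bar W(s)>\frac32W_t(s)$ for some $s$.

## 5. Theoretical Results

Fix an integer $T\ge1$, which is used only in the analysis. Let $N_g$ and $N_r$ be the values of (1) for $(g,\epsilon_g)$ and $(r,\epsilon_r)$. Put $H=\lceil\log(1/\Delta^g)/(1-\gamma)\rceil$, so that $\gamma^H\le\Delta^g$. The results of this section concern the algorithm of Section 4 and are proved in Appendix B.

### 5.1 Safety Guarantee and Completeness

**Theorem 1.** *Suppose that $nN_g\le T$. With probability at least $1-\Delta^g$, every visited state is safe, Step 1 ends at a time $t_0<nN_g$, and its final set satisfies*

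$$\bar R_{\epsilon_g}(S_0)\subseteq\mathcal X\subseteq\bar R_0(S_0).$$

The time bound holds because there are fewer than $N_g$ trips, each of at most $n$ steps. The inclusions follow from the description of these sets as smallest fixed points.

### 5.2 Near-Optimality

**Theorem 2.** *Suppose that $nN_g\le T$ and $N_r\le T$. With probability at least $1-\Delta^g-\Delta^r$,*

$$V^{\pi_t}(s_t)\ge V^*(s_t)-V_{\max}\bigl(\Delta^g+3\epsilon_r/R_{\max}\bigr)$$

*at all but at most $nN_g+N_r/4+3H\Gamma^r_T$ time steps.*

Unless it is about to replan, the agent walks along the path it planned. Its loss is then bounded by a discounted sum of widths that it actually encounters, and Lemma 2 shows that this sum is rarely large.

Taking $T=t^*$ gives the corrected form of the printed claim.

**Corollary 1.** *In each case below, the agent stays safe with probability at least $1-\Delta^g$, and the mistake bound holds with probability at least $1-\Delta^g-\Delta^r$.*

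*(a) Fix the instance, $\Delta^g$ and $\Delta^r$, and let $t^*$ and $\Sigma$ be exactly as in (2). For all sufficiently small $\epsilon_g$, the algorithm with $\epsilon_r=\epsilon_g/\log\log(1/\epsilon_g)$ makes at most $t^*$ 1-mistakes.*

*(b) Let $\epsilon_g>0$ be arbitrary, and compute (2) with $b^r,b^g$ in place of $\alpha,\beta$. With $\epsilon_r=2\Sigma$, the number of 6-mistakes is at most*

$$t^*/D+t^*/4+3H\Gamma^r_{t^*}.$$

Part (a) recovers the printed numbers, but its threshold on $\epsilon_g$ depends on the instance and can be very small. Part (b) is the quantitative version. Its count is at most $t^*$ once $D\ge2$ and $t^*\ge12H\Gamma^r_{t^*}$. The choice $\epsilon_r=2\Sigma$ involves $n$ and serves for comparison with WS; Theorem 2 does not require the agent to know $n$.

## 6. Counterexamples

The first example shows that the algorithm has to change. The second shows that changing the algorithm is not enough when $\epsilon_g$ is arbitrary.

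In both, $S_0=\mathcal S$, $g\equiv0$, $h=-1$, $R_{\max}=1$ and $B^r=B^g=3$, and the noises are independent standard Gaussians. On a fixed instance $\Gamma_t$ grows logarithmically, by (5) below, so $\Sigma\to0$ as $\epsilon_g\to0$. Both arguments apply equally to the printed and the corrected confidence parameters.

### 6.1 Two States

**Settings.** Let $\mathcal S=\{1,2\}$, with all four transitions allowed. Take $r(1)=1$, $r(2)=\frac12$, $k^r=k^g=\mathrm{diag}(\frac12,1)$, $\gamma=\frac12$ and $\Delta^g\le\frac1{10}$.

**Proposition 1.** *For every $c>0$ and all sufficiently small $\epsilon_g$, the original SNO-MDP almost surely makes infinitely many $c$-mistakes.*

*Proof.* There are no expanders, so Step 1 is empty. In Step 2, the agent moves to the state with the larger upper bound $\mu_t+\sqrt{\alpha_{t+1}v_t}$. A policy that moves to state 2 loses at least $\frac12$, while the tolerance $2(\Delta^g+c\Sigma)$ is below $\frac14$ for small $\epsilon_g$. It suffices to show that state 2 is visited infinitely often.

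If it is not, its posterior is eventually constant. Its upper bound then tends to infinity, because $\alpha_t\to\infty$. The upper bound at state 1 tends to 1 almost surely, by the strong law of large numbers and $\alpha_{t+1}v_t(1)=O(\log t/t)$. The agent thus eventually prefers state 2, a contradiction.

The pseudocode of WS can also be read as freezing the posterior during Step 2. In that case, the larger prior variance makes the agent choose state 2 at every step. ∎

### 6.2 Three Corridors

**Settings.** Take three one-way corridors, numbered $0,1,2$, of $m$ states each. From the last state of any corridor, the agent may enter the first state of any corridor. It starts at the first state of corridor 0. Both kernels equal 1 within a corridor and 0 across corridors. The reward is 1 on an unknown corridor $i\in\{1,2\}$ and $\frac12$ elsewhere. Take $\gamma=2^{-1/m}$, $\Delta^g\le\frac1{40}$ and $\epsilon_g=\eta\sqrt{nD}$.

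**Proposition 2.** *For every $c>0$ there is an $\eta>0$ with the following property. The number $t^*$ does not depend on $m$, yet every algorithm, for one of the two rewards, makes at least $m/2\ge\frac1{4(1-\gamma)}$ $c$-mistakes with probability at least $\frac12$.*

*Proof.* The information gains do not depend on $m$, and $nD$ cancels in (2). Hence $t^*$ and $\Sigma$ do not depend on $m$. Choose $\eta$ so small that $c\Sigma\le\frac1{40}$. The tolerance is then at most $V_{\max}/20$.

Let $M_i$ count the times $t<m$ at which $\pi_t$ has probability at most $\frac12$ of entering corridor $i$ at time $m$. Then $M_1+M_2\ge m$. Before time $m$ the agent sees only corridor 0, so the law of $(M_1,M_2)$ is the same for both rewards. Choose $i$ with $\Pr(M_i\ge m/2)\ge\frac12$, and put the high reward there.

The optimal path earns 1 at every time from $m$ on. A path that enters another corridor at time $m$ earns $\frac12$ for $m$ steps. At each time counted by $M_i$, the loss is therefore at least

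$$\tfrac12\cdot\gamma^m\cdot\tfrac12(1-\gamma^m)V_{\max}=V_{\max}/16,$$

which exceeds the tolerance. Finally, $\frac12=\gamma^m\ge1-m(1-\gamma)$ gives $m\ge\frac1{2(1-\gamma)}$. ∎

Taking $m>2t^*$ contradicts the printed bound for every algorithm. It also shows that a term of order $1/(1-\gamma)$ is unavoidable in Corollary 1(b).

## 7. Conclusion

The near-optimality theorem for SNO-MDP needs a change to the algorithm, together with either a restriction on $\epsilon_g$ or a weaker bound. With these corrections, both safety exploration and reward optimization can be analyzed by counting wide confidence intervals, and the horizon enters the mistake count only additively.

# Appendices

## A. Preliminary Lemmas

**Proof of Lemma 1.** Let $Z_j=\sigma^{-2}\sum_{i\le j}(y_i-q(x_i))\phi(x_i)$, where $j$ is the number of observations used so far. For a fixed vector $z$, sub-Gaussianity makes $\exp\bigl(z^\top Z_j-\frac12z^\top(A_j-I)z\bigr)$ a nonnegative supermartingale in time, starting at 1. Averaging over $z\sim\mathcal N(-\theta,I)$ gives the supermartingale

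$$(\det A_j)^{-1/2}\exp\Bigl(\tfrac12\|Z_j-\theta\|_{A_j^{-1}}^2-\tfrac12\|\theta\|^2\Bigr).$$

By Ville's inequality, it stays below $1/\Delta$ forever with probability at least $1-\Delta$. On that event, $\|Z_j-\theta\|^2_{A_j^{-1}}\le b_j$ for all $j$. Now apply Cauchy–Schwarz to $\mu_j(s)-q(s)=\phi(s)^\top A_j^{-1}(Z_j-\theta)$. ∎

**Proof of Lemma 2.** Put $\rho_i=1+\sigma^{-2}v_{i-1}(x_i)$. The rank-one update gives $\det A_i=\rho_i\det A_{i-1}$, and Cauchy–Schwarz gives $A_i\preceq\rho_iA_{i-1}$. Hence $v_{i-1}\le\rho_iv_i$, which proves (ii).

For (i), we may assume $m\ge1$. We treat the two entries of the minimum in (1) separately. Since $v_{i-1}\le1$, concavity gives $v_{i-1}(x_i)\log(1+\sigma^{-2})\le\log\rho_i$. Summing,

$$\sum_iw_i^2\le\frac{4b_T\log\det A_m}{\log(1+\sigma^{-2})}\le b_TC\Gamma_T .$$

Both bounds for the first entry follow, because $\epsilon^2<w_i^2$ and $4\epsilon(w_i-\epsilon)\le w_i^2$.

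For the second entry, let $x_i$ be the $p$-th occurrence of its state. Deleting the observations at other states gives

$$v_{i-1}(x_i)\le\frac{\sigma^2}{\sigma^2+p-1}\le\frac{1+\sigma^2}{p}.$$

Thus $\epsilon<w_i\le\sqrt{Q/p}$, where $Q=4b_T(1+\sigma^2)$. Each state therefore occurs fewer than $Q/\epsilon^2$ times. Its contribution to $\sum_i(w_i-\epsilon)$ is at most $\int_0^{Q/\epsilon^2}(\sqrt{Q/p}-\epsilon)\,dp=Q/\epsilon$. Summing over states gives both bounds. ∎

## B. Main Theoretical Results

**Proof of Theorem 1.** We work on the event of Lemma 1 for $g$, so that $l\le g\le u$ throughout.

*Safety.* Monotonicity gives $\mathcal X=\mathcal X(l)\subseteq\mathcal X(g)=\bar R_0(S_0)$. Every state of $\mathcal X(g)$ is safe, because $S_0$ is safe and $g$ is $L$-Lipschitz. Since $l$ never decreases, $\mathcal X$ never shrinks, and the agent moves only within it.

*Trips exist.* By induction over the iterates of $E_l$, each state of $\mathcal X$ is reachable from $S_0$ inside $\mathcal X$ and has a path to $S_0$ inside $\mathrm{Safe}_l(\mathcal X)$. This return path cannot leave $\mathcal X$, since its first state outside would belong to $E_l(\mathcal X)=\mathcal X$. Hence any two states of $\mathcal X$ are joined inside $\mathcal X$ by a path of length between 1 and $n$. In particular, (3) is well defined.

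*Termination.* Let $x_1,\dots,x_m$ be the targets of the trips that start before time $T$, so $m\le T$. When trip $i$ starts, the data include observations at $x_1,\dots,x_{i-1}$. Deleting the other data only increases the variance. The widths $w_i=u(x_i)-l(x_i)$ at the starting times therefore satisfy the hypothesis of Lemma 2(i), and $m<N_g$. These trips are over by time $mn<nN_g\le T$. By the definition of $m$, no further trip starts when they end, so $t_0\le mn$.

*Completeness.* At time $t_0$, suppose that some $s$ lies in $\mathrm{Safe}_{g-\epsilon_g}(\mathcal X)$ but not in $\mathrm{Safe}_l(\mathcal X)$. Then $g(x)-\epsilon_g-L\,d(x,s)\ge h$ for some $x\in\mathcal X$. This $x$ is an expander, so $l(x)\ge u(x)-\epsilon_g\ge g(x)-\epsilon_g$. That places $s$ in $\mathrm{Safe}_l(\mathcal X)$, a contradiction. Consequently $E_{g-\epsilon_g}(\mathcal X)\subseteq E_l(\mathcal X)=\mathcal X$, and minimality gives $\mathcal X(g-\epsilon_g)\subseteq\mathcal X$. ∎

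**Proof of Theorem 2.** We work on the events of Lemma 1 for both $r$ and $g$, so the conclusions of Theorem 1 hold.

*Counting.* Fewer than $T$ reward observations are ever kept, since otherwise Lemma 2(i), applied to the first $T$ of them, would give $T<N_r$. Put $e_t=\max\{W_t(s_{t+1})-\epsilon_r,\,0\}$. This vanishes unless the observation is kept, so Lemma 2(i) gives $\sum_te_t\le\epsilon_rN_r/4$. The discounted averages

$$F_t=(1-\gamma)\sum_{i\ge0}\gamma^ie_{t+i}$$

satisfy $\sum_tF_t\le\sum_te_t$. Hence $F_t>\epsilon_r$ for at most $N_r/4$ values of $t$.

Since $b_j^r$ is nondecreasing, some variance falls by a factor of more than $9/4$ between consecutive plans. By Lemma 2(ii), $\det A_j$ grows by at least that factor. As $1\le\det A_j\le e^{2\Gamma_T^r}$, the agent replans at most $\Gamma^r_T/\log\frac32\le3\Gamma^r_T$ times.

Exclude the times $t<t_0$, the times with $F_t>\epsilon_r$, and the $H$ times preceding each replanning. This removes at most $nN_g+N_r/4+3H\Gamma^r_T$ times.

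*The remaining times.* From any other time $t$, the agent follows $\pi_t$ for $H$ steps. By Lemma 1 and the replanning rule, for $0\le i<H$,

$$r\le\bar U\le r+\bar W\le r+\tfrac32W_{t+i}.\tag{4}$$

The first inequality and $\bar R_{\epsilon_g}(S_0)\subseteq\mathcal X$ give $V^*(s_t)\le J(s_t)$. Also, $J\le V_{\max}$. Unrolling (3) and applying (4), we obtain

$$
\begin{aligned}
V^*(s_t)&\le\sum_{i<H}\gamma^i\,\bar U(s_{t+i+1})+\gamma^HV_{\max}\\
&\le\sum_{i<H}\gamma^i\,r(s_{t+i+1})+\frac32\sum_{i<H}\gamma^i(\epsilon_r+e_{t+i})+\Delta^gV_{\max}\\
&\le V^{\pi_t}(s_t)+\frac{3(\epsilon_r+F_t)}{2(1-\gamma)}+\Delta^gV_{\max}.
\end{aligned}
$$

The last line uses $r\ge0$. Since $F_t\le\epsilon_r$, this is the claimed inequality. ∎

**Proof of Corollary 1.** We apply Theorems 1 and 2 with $T=t^*$.

(a) Repeating a single state gives a lower bound on $\Gamma_t$, and bounding each eigenvalue of $A_t$ gives an upper bound:

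$$\tfrac12\log\bigl(1+t\sigma^{-2}\max_sk(s,s)\bigr)\le\Gamma_t\le\tfrac{|\mathcal S|}2\log(1+t\sigma^{-2}).\tag{5}$$

Thus, up to constants that do not depend on $\epsilon_g$, both $\Gamma_t$ and $b_t$ are of order $\log(1+t)$, while $\alpha_t$ and $\beta_t$ are of order $\sqrt{\log(1+t)}$. Put $\lambda=\log(1/\epsilon_g)$ and let $\epsilon_g\to0$. By (2),

$$t^*=\Theta(\epsilon_g^{-2}\lambda^{3/2}),\qquad\Sigma=\Theta(\epsilon_g).$$

The second entry of the minimum in (1) gives $nN_g=O(\epsilon_g^{-2}\lambda)$ and $N_r=O(\epsilon_g^{-2}\lambda\log^2\lambda)$. Also, $H\Gamma^r_{t^*}=O(\lambda)$. All three are $o(t^*)$, and $\epsilon_r=o(\Sigma)$. For small $\epsilon_g$, the hypotheses of both theorems therefore hold, $3\epsilon_r\le\Sigma$, and at most $t^*$ times are excluded.

(b) The first entry of the minimum, together with (2), gives $nN_g\le t^*/D$ and $N_r\le b^r_{t^*}C_r\Gamma^r_{t^*}/(4\Sigma^2)=t^*$. Both theorems apply, with $3\epsilon_r=6\Sigma$. ∎
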